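# Deletion-Robust Submodular Maximization: A Proof by Cancelling One Deletion at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does a chain of $m+1$ streaming algorithms survive $m$ deletions? Mirzasoleiman, Karbasi and Krause (2017) showed that their chain, ROBUST-STREAMING, preserves the approximation factor of any one-pass algorithm whose guarantee holds on every run and for every arrival order. We give a simpler proof of their theorem, including its memory bound and both update time bounds. The first instance in the chain either solves the problem itself, or hands the others the same problem with one deletion fewer. Both time bounds follow from a single charge per element. We also show that postponing discards lowers the worst-case time bound by a factor of order $m+1$.

## 1. Introduction

A streaming summary keeps a few representative elements and forgets the rest. This is a liability when users may withdraw their data, since the elements that could replace a withdrawn one may be gone. Mirzasoleiman et al. (2017) proposed a general remedy called ROBUST-STREAMING. It links $r=m+1$ instances of an insertion-only algorithm, each reading what its predecessor discards. Suppose the base algorithm has memory $M$ and update time $T$, and achieves a factor $\alpha$ on every run and in every arrival order. Their main theorem says that the chain keeps the factor $\alpha$ under $m$ deletions, with memory $rM$, worst-case update time $O(r^2MT)$, and average update time $O(rT)$.

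The original proof is already short, but it reasons about the whole chain. It shows that some instance survives, selects the first survivor, and argues that the contents of all earlier memories have reached it. For the running time, it sums over a worst-case cascade of discards, treats deletions by analogy, and gives a separate argument for the average.

In this paper, we prove the same theorem for the same algorithm with two observations.

1. A deletion that hits the first instance *cancels* against its own insertion. The rest of the chain sees neither update, so induction applies. We never have to identify the surviving instance or determine what it has read.
2. An element costs $O(rT)$ over its entire lifetime. One update involves at most $rM+1$ elements, so the worst-case time follows from the memory bound. No cascade has to be analyzed, and deletions need no separate case.

The proof uses no lemmas and no outside results.

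## 2. Background and Related Work

The algorithm and Theorem 1 are due to Mirzasoleiman et al. (2017), whose proof is the closest earlier work. We keep two of their ideas: the base guarantee is indifferent to arrival order, and an element crosses the chain at most once. They used the second for the average time only. Our contribution is the cancellation argument, together with the use of that second idea for the worst case. We know of no other proof of the full theorem.

Dütting et al. (2022) explain the construction as the original paper does, through an instance that the deletions leave untouched. Feldman et al. (2020) adapt it to turn two-player protocols into robust summaries. Mitrović et al. (2017), Dütting et al. (2022) and Zhang et al. (2022) obtain smaller summaries for particular constraints, with deletions revealed after the stream. These are dedicated algorithms, whereas Theorem 1 is a black-box reduction.

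Passing rejected items to a further layer is also a familiar idea for graphs. It appears in the successive forests of Nagamochi & Ibaraki (1992) and the hierarchical matchings of Khanna et al. (2025). The postponed discards in Theorem 2 borrow the standard notion of a lazy online algorithm (Manasse et al., 1990).

## 3. Deletion-Robust Model

We use the model of Mirzasoleiman et al. (2017) and spell out its conventions.

### 3.1. Streams with Additions and Deletions

Let $f:2^V\to\mathbb R_+$ be a utility function, and let $\mathcal I\subseteq 2^V$ be a family of feasible sets containing $\emptyset$. For $X\subseteq V$, put

$$\mathrm{OPT}(X)=\max\{f(A): A\in\mathcal I,\ A\subseteq X\}.$$

Enlarging $X$ cannot decrease $\mathrm{OPT}(X)$. In applications $f$ is submodular, but we need no assumption on $f$.

A *stream* is a sequence of updates in which each element is inserted at most once, and is deleted at most once and only after its insertion. Let $V_t$ and $D_t$ be the sets inserted and deleted in the first $t$ updates. The benchmark at time $t$ is $\mathrm{OPT}_t=\mathrm{OPT}(V_t\setminus D_t)$.

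### 3.2. Algorithms with Limited Time and Memory

The base algorithm, STREAMINGALG, handles insertions only. To *read* an element, it adds the element to its memory and then discards a list of elements. This list may be empty, or may include the new element. A read takes time at most $T$ and leaves at most $M$ elements in memory, where $M,T\ge1$. Discarded elements cannot be recovered. Memory is measured in elements held between updates, and solutions are returned by reference.

We call STREAMINGALG an *$\alpha$-approximation* if, after reading the elements of any set $X$ once each and in any order, its current solution $S$ lies in its memory and satisfies

$$S\in\mathcal I,\qquad f(S)\ge\alpha\,\mathrm{OPT}(X). \tag{1}$$

As in the original proof, (1) is taken to hold on every run. Section 4.2 shows that a guarantee in expectation would not suffice.

## 4. Robust-Streaming Algorithm

In this section, we first describe the algorithm recursively. We then examine its hypothesis and state the guarantees.

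### 4.1. Building the Chain

A chain of length $r\ge1$ consists of a *head*, which is one instance of STREAMINGALG, and a *tail*, which is a chain of length $r-1$. A chain of length $0$ ignores its input. The head is *active* at first. It may later be *retired*, after which it holds nothing.

---

**Algorithm 1** ROBUST-STREAMING, in recursive form

**Insert $e$.** If the head is active, let it read $e$, and insert each element it discards into the tail. Otherwise, insert $e$ into the tail.

**Delete $e$.** If the head holds $e$, retire the head, drop $e$, and insert the other elements it held into the tail. Otherwise, delete $e$ from the tail.

**Output.** If the head is active, return its solution. Otherwise, return the output of the tail.

---

Unrolling these three rules gives the procedures Add and Delete and the lowest-index output rule of Mirzasoleiman et al. (2017). Our retired instances are those that they mark as null and remove from the chain.

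### 4.2. A Guarantee in Expectation Is Not Enough

Requiring (1) on every run loses nothing from the original theorem, because the version in expectation is false.

**Bad Example (Randomization):** Let the feasible sets be those of size at most one, and let $f$ be additive. Each instance tosses its own fair coin at the start. Depending on the outcome, it either keeps the best element seen so far or keeps nothing. This gives a factor $1/2$ in expectation. Take $r=2$, $f(\{a\})=2$ and $f(\{b\})=1$. Insert $a$, insert $b$, and delete $a$. The output is $\{b\}$ if both instances chose to keep an element, and $\emptyset$ otherwise. Its expected value is only $\mathrm{OPT}_3/4$.

### 4.3. Cancelling a Deletion

Suppose the deletion of $e$ retires the head. Then the insertion of $e$ never reached the tail, and neither does its deletion. Every other update gets through. The tail has one instance fewer than the chain, but it also faces one deletion fewer. This yields the main theorem.

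**Theorem 1** (Mirzasoleiman et al., 2017). *Let* STREAMINGALG *be a one-pass $\alpha$-approximation in the sense of (1), with memory $M$ and update time $T$. Run* ROBUST-STREAMING *with $r=m+1$ instances on a stream with at most $m$ deletions. At every time $t$, its output $S_t$ satisfies*

$$S_t\in\mathcal I,\qquad S_t\subseteq V_t\setminus D_t,\qquad f(S_t)\ge\alpha\,\mathrm{OPT}_t. \tag{2}$$

*Its memory is at most $rM$, its worst-case update time is $O(r^2MT)$, and its average update time is $O(rT)$.*

The original statement writes $r\le m+1$ and $f(S_t)=\alpha\,\mathrm{OPT}_t$. As its proof makes clear, these mean that $m+1$ instances suffice and that the value is at least $\alpha\,\mathrm{OPT}_t$. Since (2) holds on every run, the deletions may be chosen by an adversary who sees the entire memory.

The worst-case bound improves if each instance postpones its discards. The *lazy version* of STREAMINGALG puts discarded elements on a spare list, which counts as part of its memory. Whenever a read leaves it with $M+1$ elements in total, it discards one spare element.

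**Theorem 2.** *Under the hypotheses of Theorem 1, the chain of $r=m+1$ lazy instances satisfies all the conclusions of that theorem. Moreover, its worst-case time is $O(rT)$ per insertion and $O(rMT)$ per deletion.*

Both proofs are given in full after the references.

## 5. Conclusion

We have derived the guarantees of ROBUST-STREAMING from a two-case induction and one charge per element. Like the original proof, the argument applies to any one-pass algorithm whose guarantee holds on every run and in every order. With lazy instances, the worst-case bound falls from $O(r^2MT)$ to $O(rMT)$, with the same approximation factor and memory bound.

## Supplementary Materials

### Proof of Theorem 1

**Approximation guarantee.** We show by induction on $r$ that a chain of length $r$ satisfies (2) whenever $|D_t|<r$. For $r=0$ this is vacuous. For $r\ge1$, consider the head at time $t$.

*The head is active.* Then it has read all of $V_t$. It holds no deleted element, since such an element was not in its memory when the deletion arrived and is never read again. By (1), its solution lies in $\mathcal I$, is contained in $V_t\setminus D_t$, and has value at least $\alpha\,\mathrm{OPT}(V_t)\ge\alpha\,\mathrm{OPT}_t$.

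*The head was retired by the deletion of $e$.* Then the tail has received neither update of $e$, and has received every other update exactly once. These updates form a stream: the head forwards a deletion only when it does not hold the element, so it has already forwarded the insertion. This stream has fewer than $r-1$ deletions and leaves the same set $V_t\setminus D_t$. By induction, the output of the tail satisfies (2).

**Memory and update time.** The $r$ instances hold at most $rM$ elements. Elements are never copied and move only down the chain. Hence each is read and moved at most $r$ times, and is compared at most once with each of the $m<r$ deletion requests. Its *lifetime* cost is therefore $O(rT)$. The only other work is $O(r)$ per update, to forward a request and locate the output.

One update involves only the stored elements and at most one new element, so it costs $(rM+1)\cdot O(rT)=O(r^2MT)$. The first $t$ updates involve at most $t$ elements, so together they cost $t\cdot O(rT)$. ∎

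### Proof of Theorem 2

A lazy instance holding $M+1$ elements has a spare one, because STREAMINGALG holds at most $M$. The lazy version is thus an $\alpha$-approximation with memory $M$ and update time $O(T)$, and Theorem 1 applies to it.

It discards at most one element per read. An insertion therefore causes at most one read per instance, and costs $O(rT)$. A deletion searches at most $rM$ elements and makes fewer than $M$ insertions into a tail, so it costs $O(rMT)$. ∎
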